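\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\e}{\epsilon}
\newcommand{\es}{\epsilon_*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Th}{\widehat{T}}
\newcommand{\Sq}{\mathrm{Sq}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Price of a Basis in Tensor Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorizing a tensor by simultaneously diagonalizing its projections avoids the eigengap that limits matrix methods.
However, unlike the tensor power method, diagonalization always returns a basis: its estimates are orthonormal, or at least linearly independent.
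In this paper, we determine what this costs.
For orthogonal tensors with weights $\pi_1,\dots,\pi_k$, we prove an all-or-nothing threshold at the noise level $\es=(\sum_i\pi_i^{-2})^{-1/2}$.
Below $\es/20$, a smooth estimator with orthonormal outputs attains the optimal error rate.
Above $6\es$, every continuous estimator with linearly independent outputs misses some factor by a constant, although unconstrained smooth estimators can tolerate on the order of $\sqrt k$ times more noise.
The obstruction is topological, and is detected by Steenrod squares.
We also find the optimal first-order error of differentiable orthonormal estimators, and show that the plug-in method of Kuleshov, Chaganty and Liang attains it.
Finally, we give an algorithm that avoids both losses by giving up continuity: it orthonormalizes any estimate using at most $k$ SVDs, and at most triples the error bound on each factor.
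\end{abstract}

\section{Introduction}

Suppose that we observe a symmetric tensor $\Th\in\R^{d\times d\times d}$,
\begin{align}\label{eqn:model}
\Th=\sum_{i=1}^k\pi_i\,u_i^{\otimes3}+\e R,\qquad \|R\|\le1,
\end{align}
with orthonormal factors $u_i$ and weights $\pi_i>0$, and that we wish to recover every factor.
This problem is the computational core of the method of moments for latent-variable models \cite{AGHKT}.
Kuleshov, Chaganty and Liang \cite{KCL} solve it by projecting $\Th$ to a set of matrices and diagonalizing them simultaneously.
They prove that the error in $u_i$ is at most
\begin{align}\label{eqn:kcl}
\frac{2\sqrt{\|\pi\|_1\pi_{\max}}}{\pi_i^2}\,\e+o(\e),
\end{align}
with no dependence on the gaps between the weights.

However, for equal weights \eqref{eqn:kcl} exceeds the error $O(\e/\pi_i)$ of the tensor power method by a factor of order $\sqrt k$, and it does not say how small $\e$ must be.
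The two methods also return different kinds of objects.
The power method finds the factors one at a time, and nothing ties its estimates together.
Diagonalization finds a change of basis, so its estimates are always linearly independent, and in the orthogonal case exactly orthonormal.
This looks like an advantage, since the true factors have the same properties.
We ask: \emph{what does it cost an estimator to return a basis?}

Our main result is that there is a critical noise level,
\begin{align}\label{eqn:star}
\es=\Big(\sum_{i=1}^k\pi_i^{-2}\Big)^{-1/2}.
\end{align}
If $\e\le\es/20$, some smooth estimator with orthonormal outputs has error $O(\e/\pi_i)$ (Theorem~\ref{thm:below}).
If $\e\ge6\es$, no continuous estimator with linearly independent outputs can guarantee error below $1/\sqrt2$ (Theorem~\ref{thm:above}).
For unit weights, the best error in this class therefore jumps from $O(k^{-1/2})$ to a constant as $\e$ passes $k^{-1/2}$.
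If either continuity or linear independence is dropped, the error stays $O(\e)$ up to constant $\e$.
For a matrix, the eigengap determines how far an eigenbasis can be followed continuously. For a tensor, $\es$ plays this role.

From the first-order perspective of \cite{KCL}, we show that the $\sqrt k$ in \eqref{eqn:kcl} is shared by every differentiable orthonormal estimator that is exact without noise.
For general weights the right factor is $\sqrt\nu$, where $\nu$ is the largest number of weights in an interval $[s,2s]$.
A sharper analysis shows that the method of \cite{KCL} attains it (Theorems~\ref{thm:plugin} and~\ref{thm:first}).

Finally, from an algorithmic perspective, we show that a discontinuous reweighting scheme turns any estimate of the factors into an orthonormal one, losing only a factor of three (Theorem~\ref{thm:algo}).

\paragraph{Notation}
We write $T(x,y,z)=\sum_{abc}T_{abc}x_ay_bz_c$. The matrix $T(I,I,w)$ and the vector $T(x,y,I)$ are the corresponding partial applications.
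The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices and tensors.
For symmetric $T$ we have $\|T\|=\max_{\|x\|=1}|T(x,x,x)|$ \cite{Banach}.

The columns of a matrix $X$ are $x_1,x_2,\dots$.
A \emph{frame} is a $d\times k$ matrix with orthonormal columns, and for a frame $U$ we set $T_U=\sum_i\pi_iu_i^{\otimes3}$.
A \emph{polar factor} of $V\in\R^{d\times k}$ is a frame $X$ such that $V=XH$ with $H\succeq0$.
It can be read off an SVD, and it is unique and smooth in $V$ when $V$ has rank $k$.

\section{Background}

We first review what is known about \eqref{eqn:model}, and then define the classes of estimators that we compare.

\subsection{Tensor factorization algorithms}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
Estimator & Outputs & Noise level & Error\\ \hline
Power method \cite{AGHKT} & unconstrained & $\e\le c/k$ & $\le8\e$\\
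Nearest orthogonal tensor \cite{AY1,AY2} & orthonormal & $\e\le c$ & $O(\e)$\\
Plug-in diagonalization \cite{KCL} & orthonormal & $\e\to0$ & $\le2\sqrt k\,\e+o(\e)$\\ \hline
Any regular (Theorem~\ref{thm:first}) & orthonormal & $\e\to0$ & $\ge\frac15\sqrt{k-1}\,\e-o(\e)$\\
Any continuous (Theorem~\ref{thm:above}) & independent & $\e\ge6/\sqrt k$ & $\ge1/\sqrt2$\\
Smooth (Theorem~\ref{thm:below}) & orthonormal & $\e\le1/(20\sqrt k)$ & $\le12\e$\\
Smooth (Theorem~\ref{thm:below}) & unconstrained & $\e\le1/20$ & $\le6\e$
\end{tabular}
\caption{Worst-case error $\max_i\|x_i-u_i\|$ for unit weights and $d=k$. Here $c$ is a universal constant.}
\label{tbl:compare}
\end{table}

Table~\ref{tbl:compare} places our results next to the closest known ones.
The robust tensor power method \cite{AGHKT} and the greedy schemes of Mu, Hsu and Goldfarb \cite{MHG1,MHG2} have error $O(\e/\pi_i)$, but their outputs are not orthonormal.
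Auddy and Yuan \cite{AY1} prove dimension-free perturbation bounds between two orthogonally decomposable tensors.
It follows that the nearest such tensor in operator norm gives orthonormal estimates with error $O(\e/\pi_i)$, although it is difficult to compute \cite{AY2}.

On the negative side, Beltr\'an, Breiding and Vannieuwenhoven \cite{BBV} show that algorithms based on a matrix pencil are numerically unstable.
Their result concerns the effect of keeping only a few projections, whereas our lower bounds allow the estimator to use the whole tensor.
Topological lower bounds in numerical computation go back to Smale \cite{Smale}, and have been used in machine learning to rule out continuous canonicalization \cite{DLS}.
We are not aware of earlier work on the cost of returning a basis in tensor factorization.

\subsection{Simultaneous diagonalization}

Given vectors $w_1,\dots,w_L$, the method of \cite{KCL} minimizes
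\begin{align}\label{eqn:F}
F(X)=\sum_{l=1}^L\operatorname{off}\big(X^{-1}\Th(I,I,w_l)X^{-\top}\big),\qquad \operatorname{off}(A)=\sum_{i\ne j}A_{ij}^2,
\end{align}
over orthogonal or over invertible matrices $X$, and takes its estimates from the columns of $X$.
A first round uses random $w_l$.
In the orthogonal case, a second \emph{plug-in} round uses the first-round estimates as the $w_l$.

\subsection{Estimators}

Fix $d\ge k$ and $\pi$.
Let $B_\e(U)$ be the set of symmetric tensors $T$ with $\|T-T_U\|<\e$, and let $\N_\e$ be the union of these balls over all frames $U$.
An \emph{estimator} on $\N_\e$ maps each $T\in\N_\e$ to an unordered list of $k$ vectors, that is, to a point of $\R^{d\times k}/S_k$.
Continuity refers to this quotient, so an estimator is never asked to label its outputs consistently.
It may depend on $\pi$ and $\e$, and we do not restrict its running time.

An estimator has \emph{errors at most $\eta_i$} if, for every frame $U$ and every $T\in B_\e(U)$, its outputs can be ordered so that $\|x_i-u_i\|\le\eta_i$ for all $i$.
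We define \emph{errors below $\eta_i$} in the same way, with strict inequalities.
It is \emph{basis-valued} if its outputs are always linearly independent, and \emph{orthonormal} if they always form a frame.
It is \emph{regular at $U$} if its outputs near $T_U$ can be ordered so that it is differentiable at $T_U$ and maps $T_W$ to $W$ for all frames $W$ near $U$.

\section{Orthogonalization via reweighted polar decomposition}\label{sec:algo}

Suppose that some method has produced estimates with $\|v_i-u_i\|\le r_i$.
The usual way to make them orthonormal is to take the polar factor of $V$, which minimizes $\sum_i\|x_i-v_i\|^2$.
This can ruin a single column.
If $k-1$ of the estimates lean slightly towards $u_1$, then the cheapest way to accommodate them is to move $x_1$ about $\sqrt k$ times as far.

Algorithm~\ref{algo:reweight} protects such a column by doubling its weight and solving again.
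Weighted polar factors are known in quantum detection as weighted square-root measurements \cite{Mochon}, and doubling the weights of violated constraints is familiar from Clarkson's algorithm \cite{Clarkson}.
Here we cannot average the iterates, since an average of frames is not a frame. We show instead that one of the first $k$ iterates meets all the constraints.

\begin{algorithm}[t]
\caption{Reweighted orthogonalization}\label{algo:reweight}
\begin{algorithmic}[1]
\REQUIRE Vectors $v_1,\dots,v_k\in\R^d$ with $\|v_i\|\le1$, and radii $r_1,\dots,r_k>0$.
\STATE Fix a $k$-dimensional subspace containing the $v_i$. Set $p_i\gets r_i^{-2}$ for all $i$.
\LOOP
\STATE Let $X$ be a polar factor of $V\diag(p)$ with columns in that subspace.
\STATE If $\|x_i-v_i\|\le2r_i$ for all $i$, \textbf{return} $X$.
\STATE Choose one $i$ with $\|x_i-v_i\|>2r_i$, and set $p_i\gets2p_i$.
\ENDLOOP
\end{algorithmic}
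\end{algorithm}

\begin{theorem}[Orthogonalization with constant loss]\label{thm:algo}
Suppose that some frame $U$ satisfies $\|v_i-u_i\|\le r_i$ for all $i$.
Then Algorithm~\ref{algo:reweight} stops after at most $k$ polar decompositions, and returns a frame with $\|x_i-u_i\|\le3r_i$ for all $i$.
\end{theorem}

The proof is in Appendix~\ref{app:algo}.
The condition $\|v_i\|\le1$ is harmless, since projecting onto the unit ball does not increase the error.
Thus any algorithm with known error bounds $r_i=O(\e/\pi_i)$ can be made orthonormal at the same rate, with polynomial overhead.
The next two sections show that the non-smooth nature of the procedure cannot be avoided.

\section{First-order perturbation analysis}\label{sec:first}

In this section we fix the estimator and let $\e\to0$.
Define
\[
\nu=\max_{s>0}\ \#\{i: s\le\pi_i\le2s\}.
\]
This equals $k$ for equal weights, and is $O(1)$ for weights that decay at a fixed geometric rate.
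The proofs are in Appendix~\ref{app:first}.
We start from the following result, which rests on Cardoso's perturbation formula \cite{Cardoso}.

\begin{lemma}[{\cite[Appendix B]{KCL}}]\label{lem:kcl}
Extend $u_1,\dots,u_k$ to an orthonormal basis of $\R^d$, and set $\pi_i=0$ for $i>k$.
The orthogonal plug-in estimates satisfy $\|x_j-u_j\|\le\e\,(\sum_{i\ne j}E_{ij}^2)^{1/2}+o(\e)$ for $j\le k$, where
\[
E_{ij}=\frac{\pi_iR(u_i,u_i,u_j)-\pi_jR(u_i,u_j,u_j)}{\pi_i^2+\pi_j^2}.
\]
\end{lemma}

\paragraph{Plug-in projections}
Keeping the full denominator in Lemma~\ref{lem:kcl} shows that $u_j$ is disturbed mainly by factors of comparable weight.

\begin{theorem}[Error of plug-in projections]\label{thm:plugin}
Let $\omega_{ij}=\pi_i\pi_j/(\pi_i^2+\pi_j^2)$. The orthogonal plug-in estimates satisfy
\[
\|x_j-u_j\|\le\Big(1+\Big(\sum_{i\ne j}\omega_{ij}^2\Big)^{1/2}\Big)\frac{\e}{\pi_j}+o(\e)\le3\sqrt\nu\,\frac{\e}{\pi_j}+o(\e).
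\]
\end{theorem}

The first bound never exceeds \eqref{eqn:kcl}, and for $\pi_i=2^{-i}$ it is smaller by a factor of order $2^j$.

\paragraph{Arbitrary regular estimators}
One might hope to remove the remaining $\sqrt\nu$ with better projections, another objective, or smooth post-processing. This is not possible.

\begin{theorem}[First-order cost of orthonormality]\label{thm:first}
For every orthonormal estimator that is regular at $U$, there are an index $j$ and a symmetric $R$ with $\|R\|\le1$ such that, on input $T_U+\e R$,
\[
\|x_j-u_j\|\ge\frac{\sqrt{\nu-1}}{5}\,\frac{\e}{\pi_j}-o(\e).
\]
\end{theorem}

Hence, for every weight vector, plug-in diagonalization matches the best regular orthonormal estimator up to a constant in the loss $\max_j\pi_j\|x_j-u_j\|$.
Both hypotheses are needed.
Theorem~\ref{thm:algo} removes the loss by dropping regularity.
The fixed points of the power iteration remove it by dropping orthonormality: by the implicit function theorem they are regular, with derivative $(I-u_iu_i^\top)R(u_i,u_i,I)/\pi_i$.

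\paragraph{Mixture models}
The noise in Theorem~\ref{thm:first} can be ordinary sampling error.
Draw $h$ uniformly from $\{1,\dots,k\}$ and an independent standard Gaussian $g$, and observe the three views $u_h$, $u_h$ and $u_h+gu_j$.
Let $\Th$ be the symmetrized empirical cross moment of $n$ samples, so that $\pi_i=1/k$.

\begin{corollary}[Cost in sample size]\label{cor:samples}
For every orthonormal estimator that is regular at $U$, there is a choice of $j$ for which the limit law of $\sqrt n\,(x_j-u_j)$ has second moment at least $k(k-1)/36$.
For the fixed points of the power iteration, the corresponding moment is at most $k/9$ for every factor.
\end{corollary}

\section{Perturbation analysis at a fixed noise level}\label{sec:fixed}

We now fix $\e$ and allow the estimator to be tuned to it.
We no longer require differentiability, exactness on noiseless inputs, or orthogonality.
The proofs are in Appendix~\ref{app:fixed}.

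\paragraph{Above the threshold}
The reflection $I-2zz^\top$ moves $e_i$ by only $2|z_i|$.
With $z_i=\es/\pi_i$, it therefore changes the tensor $\sum_i\pi_ie_i^{\otimes3}$ by $O(\es)$, and when $d=k$ it reverses the orientation of the basis.
A continuous basis-valued estimator cannot follow this change exactly.
That alone does not prevent it from being accurate, since it could return a nearby basis of the wrong orientation. Moreover, orientation gives no obstruction when $d>k$.
Our main theorem shows that no such repair can be made consistently over all $z$.

\begin{theorem}[No continuous basis above the threshold]\label{thm:above}
Let $d\ge k\ge4$ and $\e\ge6\es$.
Then no continuous basis-valued estimator on $\N_\e$ has errors below $1/\sqrt2$.
\end{theorem}

The constant $1/\sqrt2$ is half the distance between two factors.
The theorem applies to orthogonal and non-orthogonal diagonalization alike, whatever the projections and the objective.
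In the proof, accuracy determines two cohomology classes of high degree, and continuity on $\N_\e$ forces two classes of low degree to vanish.
Steenrod squares link the two ends, as in the work of Steenrod and Whitehead on vector fields on spheres \cite{SW}.

Accurate orthonormal estimators must therefore jump, and the jumps are large in operator norm.

\begin{corollary}[Size of the jumps]\label{cor:jump}
Let $d\ge k\ge4$ and $\e\ge7\es$, and consider any orthonormal estimator on $\N_\e$ with errors at most $1/5$.
For every $\delta>0$, there are two inputs at distance less than $\delta$ whose outputs satisfy $\|X-X'\|\ge1$ under every ordering of the columns.
\end{corollary}

\paragraph{Below the threshold}
The next result shows that $\es$ is the correct scale for every $\pi$, and that neither hypothesis of Theorem~\ref{thm:above} can be dropped.

\begin{theorem}[Matching estimators]\label{thm:below}
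Let $\e\le\pi_{\min}/20$. On $\N_\e$ there exist
\begin{enumerate}
\item[(a)] a smooth estimator with errors at most $6\e/\pi_i$, and
\item[(b)] an orthonormal estimator with errors at most $12\e/\pi_i$, which is smooth if $\e\le\es/20$.
\end{enumerate}
\end{theorem}

The first estimator averages the frames that could have produced the input, and the second is its polar factor.
Both are tuned to $\e$, so part (b) does not conflict with Theorem~\ref{thm:first}.

\paragraph{Plug-in projections}
Theorem~\ref{thm:above} leaves each diagonalization method a choice between discontinuity and inaccuracy.
The global minimizer of \eqref{eqn:F} is in fact inaccurate at this scale.

\begin{proposition}[Breakdown of plug-in diagonalization]\label{prop:break}
Let $d=k\ge2$, $0<\e\le1$ and $\Th=\sum_ie_i^{\otimes3}+\e R$, where $R$ is the symmetric tensor of norm one with $R(x,x,x)=\langle e_1,x\rangle\|x\|^2$.
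For any orthonormal $w_1,\dots,w_k$, every minimizer of $F$ over orthogonal matrices satisfies
\[
\max_i\,\langle x_i,e_1\rangle^2\le\frac{16}{\e\sqrt{k-1}}.
\]
\end{proposition}

Once $\e\gg k^{-1/2}$, every estimate is thus nearly orthogonal to the first factor, regardless of what the first round returned.

\section{Asymmetric and higher-order tensors}

Theorem~\ref{thm:above} extends to tensors $\sum_i\pi_iu_i^{\otimes p}$ of any order $p\ge3$, and to estimators that return their factors only up to sign.

\begin{corollary}[Arbitrary order]\label{cor:order}
Let $d\ge k\ge4$, $\es\le\pi_{\min}/6$ and $\e\ge2p\,\es$.
For tensors of order $p$, every continuous basis-valued estimator on $\N_\e$ has an error of at least $1/\sqrt2$ on some noiseless input.
This remains true when outputs and errors are taken up to sign.
\end{corollary}

Symmetric tensors are valid inputs to an asymmetric method, so the same conclusion holds for any mode in which such a method returns linearly independent factors.

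\section{Discussion}

We have shown that returning a basis has a cost which does not depend on how the basis is computed.
It limits continuous estimators to noise of order $\es$, and orthonormality multiplies the first-order error of regular estimators by $\sqrt\nu$.
Both quantities are sharp up to constants for every weight vector.
They account for the gap between \eqref{eqn:kcl} and the power method, and Algorithm~\ref{algo:reweight} closes that gap when orthonormal estimates are required.

As in \cite{KCL}, we have measured the error of each individual factor under worst-case noise of bounded operator norm.
We make no claim about the average error over the factors, or about isotropic random noise.
The smooth estimators of Theorem~\ref{thm:below} are defined by integrals over frames, and we have not addressed their efficient computation.

\begin{thebibliography}{99}\small

\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~Kakade and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR} 15, 2014.

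\bibitem{KCL} V.~Kuleshov, A.~Chaganty and P.~Liang. Tensor factorization via matrix factorization. \emph{AISTATS}, 2015. arXiv:1501.07320.

\bibitem{Banach} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.} 7, 1938.

\bibitem{AY1} A.~Auddy and M.~Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024.

\bibitem{AY2} A.~Auddy and M.~Yuan. On spectral learning for odeco tensors: perturbation, initialization, and algorithms. arXiv:2509.25126.

\bibitem{MHG1} C.~Mu, D.~Hsu and D.~Goldfarb. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. \emph{SIAM J. Matrix Anal. Appl.} 36, 2015.

\bibitem{MHG2} C.~Mu, D.~Hsu and D.~Goldfarb. Greedy approaches to symmetric orthogonal tensor decomposition. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.

\bibitem{BBV} C.~Beltr\'an, P.~Breiding and N.~Vannieuwenhoven. Pencil-based algorithms for tensor rank decomposition are not stable. \emph{SIAM J. Matrix Anal. Appl.} 40, 2019.

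\bibitem{Smale} S.~Smale. On the topology of algorithms, I. \emph{J. Complexity} 3, 1987.

\bibitem{DLS} N.~Dym, H.~Lawrence and J.~Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.

\bibitem{Mochon} C.~Mochon. Family of generalized ``pretty good'' measurements and the minimal-error pure-state discrimination problems for which they are optimal. \emph{Phys. Rev. A} 73, 2006.

\bibitem{Clarkson} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.

\bibitem{Cardoso} J.-F.~Cardoso. Perturbation of joint diagonalizers. Technical report, T\'el\'ecom Paris, 1994.

\bibitem{SW} N.~Steenrod and J.~H.~C.~Whitehead. Vector fields on the $n$-sphere. \emph{Proc. Nat. Acad. Sci. USA} 37, 1951.

\bibitem{Borel} A.~Borel. La cohomologie mod 2 de certains espaces homog\`enes. \emph{Comment. Math. Helv.} 27, 1953.

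\bibitem{SE} N.~Steenrod and D.~Epstein. \emph{Cohomology Operations}. Princeton University Press, 1962.

\end{thebibliography}

\appendix

\section{Proofs for reweighted orthogonalization}\label{app:algo}

\paragraph{Setup}
For positive weights $p$, let $P=\diag(p)$ and define
\[
h(p)=\min_X\sum_jp_j\|x_j-v_j\|^2=\sum_jp_j(1+\|v_j\|^2)-2\|VP\|_*,\qquad m(p)=\sum_jp_jr_j^2,
\]
where the minimum is over frames and $\|\cdot\|_*$ is the nuclear norm.
Every polar factor of $VP$ attains the minimum.
Comparing with $U$ gives $0\le h(p)\le m(p)$.
We now use orthonormal coordinates on the subspace fixed by the algorithm, so that the iterates are orthogonal $k\times k$ matrices.

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
We show that each doubling increases $h$ by more than twice as much as it increases $m$.
Consider a step that doubles $p_i$, taking $(p,X)$ to $(p',X')$.
Write $VP=XH$ and $Q=X^\top X'$.
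Under the old weights, the excess cost of $X'$ is
\[
\Gamma=\sum_jp_j\|x'_j-v_j\|^2-h(p)=2\tr H-2\tr(Q^\top H)=\|(Q^\top-I)H^{1/2}\|_F^2.
\]
Since $v_i=XHe_i/p_i$ and $H_{ii}=p_i\langle x_i,v_i\rangle\le p_i$, we have
\[
\|(X'-X)^\top v_i\|^2=\frac{\|(Q^\top-I)He_i\|^2}{p_i^2}\le\frac{\Gamma H_{ii}}{p_i^2}\le\frac{\Gamma}{p_i}.
\]
Let $a=\|x_i-v_i\|=\|e_i-X^\top v_i\|$, and define $a'$ likewise from $X'$.
The triangle inequality gives $p_i(a-a')^2\le\Gamma$.
As $a>2r_i$,
\[
h(p')-h(p)=\Gamma+p_ia'^2\ge p_i\big((a-a')^2+a'^2\big)\ge\tfrac12p_ia^2>2p_ir_i^2=2\big(m(p')-m(p)\big).
\]

Initially $m=k$ and $h\ge0$.
After $n\ge1$ doublings we therefore have $m\ge h>2(m-k)$, that is, $m<2k$.
Each doubling increases $m$ by $p_ir_i^2\ge1$, so $n\le k-1$.
On termination, $\|x_i-u_i\|\le\|x_i-v_i\|+\|v_i-u_i\|\le3r_i$.
\end{proof}

\section{Proofs for the first-order analysis}\label{app:first}

\subsection{Plug-in projections}

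\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
By Lemma~\ref{lem:kcl},
\[
\pi_j|E_{ij}|\le\omega_{ij}|R(u_i,u_i,u_j)|+|R(u_i,u_j,u_j)|.
\]
We have $|R(u_i,u_i,u_j)|\le1$ and $\sum_iR(u_i,u_j,u_j)^2=\|R(u_j,u_j,I)\|^2\le1$.
The triangle inequality in $\ell_2$ gives the first bound.

For each integer $s\ge0$, at most $2\nu$ indices $i\le k$ have $\max(\pi_i/\pi_j,\pi_j/\pi_i)\in[2^s,2^{s+1}]$.
They satisfy $\omega_{ij}\le\min(\frac12,2^{-s})$.
Hence $\sum_i\omega_{ij}^2\le2\nu(\frac14+\frac13)$, which gives the second bound.
\end{proof}

For the comparison with \eqref{eqn:kcl}, note that $\omega_{ij}\le\pi_i/\pi_j$ and $\pi_j\le\|\pi\|_2\le\sqrt{\|\pi\|_1\pi_{\max}}$.

\subsection{Arbitrary regular estimators}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Let $D_i(R)$ be the derivative of $x_i$ at $T_U$ in the direction $R$.
It is linear in $R$, and orthonormality gives
\begin{align}\label{eqn:skew}
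\langle u_j,D_i(R)\rangle=-\langle u_i,D_j(R)\rangle.
\end{align}
Let $S_{ij}$ be the symmetric tensor with $S_{ij}(x,x,x)=3\langle u_i,x\rangle^2\langle u_j,x\rangle$.
For $i\ne j$, set $\alpha_{ij}=\pi_i\langle u_j,D_i(S_{ij})\rangle$.

Rotate the frame in the plane of $u_i$ and $u_j$, with velocities $\dot u_i=u_j$ and $\dot u_j=-u_i$.
The tensor then has velocity $\pi_iS_{ij}-\pi_jS_{ji}$.
The estimator is exact along this curve, so $\langle u_j,D_i(\pi_iS_{ij}-\pi_jS_{ji})\rangle=1$.
By \eqref{eqn:skew}, this says that
\[
\alpha_{ij}+\alpha_{ji}=1.
\]
Let $J$ index $\nu$ weights that lie in an interval $[s,2s]$.
Summing over pairs in $J$, we find $j\in J$ with $\sum_{i\in J\setminus\{j\}}\alpha_{ij}\ge(\nu-1)/2$.
By Cauchy--Schwarz and \eqref{eqn:skew},
\begin{align}\label{eqn:alpha}
\sum_{i\in J\setminus\{j\}}\pi_i^2\|D_j(S_{ij})\|^2\ge\sum_{i\in J\setminus\{j\}}\alpha_{ij}^2\ge\frac{\nu-1}4.
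\end{align}

Now take $R=\frac{\sqrt3}{2}\sum_{i\in J\setminus\{j\}}\sigma_iS_{ij}$ with independent uniform signs $\sigma_i$.
For a unit vector $x$ with $\tau=|\langle u_j,x\rangle|$, we have $|R(x,x,x)|\le\frac{3\sqrt3}2\tau(1-\tau^2)\le1$, so $\|R\|\le1$.
Since $\pi_i\le2\pi_j$ on $J$,
\[
\E\|D_j(R)\|^2=\frac34\sum_{i\in J\setminus\{j\}}\|D_j(S_{ij})\|^2\ge\frac{3(\nu-1)}{64\,\pi_j^2}\ge\frac{\nu-1}{25\,\pi_j^2}.
\]
Some choice of signs attains at least the mean.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
We have $\Th=\sum_i\hat\pi_iu_i^{\otimes3}+\frac13\sum_i\bar g_iS_{ij}$, where $\hat\pi_i$ is the frequency of $h=i$, and $\bar g_i$ is the sample mean of $g\,\mathbf 1[h=i]$.
The variables $\sqrt n\,\bar g_i$ converge to independent centered Gaussians of variance $1/k$, independent of the limit of $\sqrt n(\hat\pi-\pi)$.
Choose $j$ as in \eqref{eqn:alpha}, with $\nu=k$.
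By the delta method, the second moment in question is at least
\[
\frac1{9k}\sum_{i\ne j}\|D_j(S_{ij})\|^2\ge\frac{k(k-1)}{36}.
\]
For the fixed points of the power iteration, the first-order error is $k\bar g_iu_j/3$ for $i\ne j$, and zero for $i=j$.
\end{proof}

\section{Proofs for a fixed noise level}\label{app:fixed}

We first relate distances between tensors to distances between frames.
Part (b) is a simple case of the perturbation bounds in \cite{AY1}, and we prove it to fix the constants.

\begin{lemma}[Tensors and frames]\label{lem:frames}
Let $U$ and $W$ be frames.
\begin{enumerate}
\item[(a)] $\|T_U-T_W\|\le3\max_i\pi_i\|u_i-w_i\|$.
\item[(b)] If $\|T_U-T_W\|\le\delta\le\pi_{\min}/4$, then there is a unique permutation $\sigma$ with $\|w_{\sigma(i)}-u_i\|\le2\delta/\pi_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write
\[
u^{\otimes3}-w^{\otimes3}=(u-w)\otimes u\otimes u+w\otimes(u-w)\otimes u+w\otimes w\otimes(u-w).
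\]
Apply each of the three resulting sums to unit vectors.
Bound the factor $\pi_i\langle u_i-w_i,\cdot\rangle$ by its maximum, and use the Cauchy--Schwarz and Bessel inequalities on the other two.

For (b), the matrix $T_W(I,I,u_i)=\sum_j\pi_j\langle w_j,u_i\rangle w_jw_j^\top$ is within $\delta$ of $\pi_iu_iu_i^\top$.
Its top eigenvalue is therefore $\lambda=\pi_j\langle w_j,u_i\rangle\ge\pi_i-\delta>0$ for some $j$.
Applying both matrices to $w_j$ and projecting onto $u_i^\perp$ gives $\lambda\sin\theta\le\delta$, where $\theta$ is the angle between $w_j$ and $u_i$.
This angle is acute, so
\[
\|w_j-u_i\|\le\sqrt2\sin\theta\le\frac{\sqrt2\,\delta}{\pi_i-\delta}\le\frac{2\delta}{\pi_i}\le\frac12.
\]
Distinct columns of a frame are $\sqrt2$ apart, so $j$ is unique and the map $i\mapsto j$ is injective.
\end{proof}

\subsection{Above the threshold}

\paragraph{Setup}
Let $\V_m$ be the space of $d\times m$ matrices of rank $m$. Gram--Schmidt deforms it onto the Stiefel manifold.
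We represent points of $\RP^{d-1}$ by unit vectors $z$, up to sign.
Let $\rho_m(z)\in\V_m$ consist of the first $m$ columns of $I-2zz^\top$.

All cohomology has coefficients in $\mathbb F_2$.
Recall that $H^*(\RP^{d-1})=\mathbb F_2[t]/(t^d)$, and that $t^i$ restricts to a nonzero class on every projective subspace of dimension at least $i$.
The Steenrod squares $\Sq^j\colon H^i\to H^{i+j}$ are linear, commute with pullbacks, and satisfy $\Sq^jt^i=\binom ijt^{i+j}$.
We use the following classical description of Stiefel manifolds.

\begin{lemma}[{\cite{Borel}; see also \cite[Chapter IV]{SE}}]\label{lem:borel}
For $1\le m<d$ there are classes $\xi_i\in H^i(\V_m)$, $d-m\le i\le d-1$, such that
\begin{enumerate}
\item[(i)] for $m'<m$, the map $\V_m\to\V_{m'}$ that keeps the first $m'$ columns pulls $\xi_i$ back to $\xi_i$;
\item[(ii)] $\rho_m^*\xi_i=t^i$;
\item[(iii)] $\Sq^j\xi_i=\binom ij\xi_{i+j}$ whenever $i+j\le d-1$.
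\end{enumerate}
\end{lemma}

We now show that a family of bases which stays close to the reflections cannot be contracted on a large projective subspace.

\begin{lemma}[Approximate reflections]\label{lem:top}
Let $d\ge k\ge4$, and let $f\colon\RP^{d-1}\to\V_k$ be continuous.
Suppose that, for all $z$, each of the first two columns of $f(z)$ is at distance less than $1/\sqrt2$ from the same column of $\rho_k(z)$.
Then, for every subspace $Y\subset\R^d$ of dimension $d-k+3$, the restriction of $f$ to the projective space $\mathbb P(Y)$ is not homotopic to a constant.
\end{lemma}

\begin{proof}
Let $g\colon\RP^{d-1}\to\V_{k-1}$ consist of the first $k-1$ columns of $f$.
Define $c_i\in\mathbb F_2$ by $g^*\xi_i=c_it^i$, for $d-k+1\le i\le d-1$.

\emph{High degrees.}
The matrix of the first two columns of $f(z)$ differs from $\rho_2(z)$ by less than $1$ in Frobenius norm.
Since $\rho_2(z)$ has orthonormal columns, the segment between the two stays in $\V_2$.
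The two maps are thus homotopic, and (i) and (ii) give
\begin{align}\label{eqn:high}
c_{d-2}=c_{d-1}=1.
\end{align}

\emph{Low degrees.}
Suppose that $f$ is homotopic to a constant on $\mathbb P(Y)$, which has dimension $d-k+2$.
Then so is $g$, and hence $c_{d-k+1}=c_{d-k+2}=0$.
Let $a$ be the odd one of these two indices.
Since $k\ge4$, we have $a+1\le d-1$.

\emph{Linking the degrees.}
Pulling back (iii) along $g$ gives $\binom ijc_i=\binom ijc_{i+j}$.
Taking $j=1$ and $j=2$, we obtain, for indices in range,
\[
c_i=c_{i+1}\ \text{ if $i$ is odd},\qquad c_i=c_{i+2}\ \text{ if } i\equiv2,3\pmod4.
\]
In particular $c_{a+1}=c_a=0$.
Let $i$ be even, with $a+1\le i\le d-3$.
If $i\equiv2\pmod4$, then $c_i=c_{i+2}$.
If $i\equiv0\pmod4$, then $c_i=c_{i-1}=c_{i+1}=c_{i+2}$.
By induction, $c_i=0$ for every even $i$ between $a+1$ and $d-1$.
The largest such $i$ is $d-2$ or $d-1$, which contradicts \eqref{eqn:high}.
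\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Suppose that $\Phi$ is a continuous basis-valued estimator on $\N_\e$ with errors below $1/\sqrt2$.

First let $\e>\pi_{\min}$, say $\pi_{\min}=\pi_1$.
The tensor $\sum_{i>1}\pi_ie_i^{\otimes3}$ then lies in $B_\e(U)$ for both frames $U=(\pm e_1,e_2,\dots,e_k)$.
One output must be at distance less than $1/\sqrt2$ from $e_1$.
It is then farther than $1/\sqrt2$ from each of $-e_1,e_2,\dots,e_k$, a contradiction.

We may therefore assume that $\es\le\pi_{\min}/6$.

\emph{Step 1: labeling the outputs.}
Write $T_z=T_{\rho_k(z)}$.
The open balls of radius $1/\sqrt2$ around the columns of $\rho_k(z)$ are disjoint.
There is thus a unique ordering $f(z)\in\V_k$ of $\Phi(T_z)$ that puts the $i$-th output in the $i$-th ball.
The group $S_k$ acts freely on $\V_k$, so $\V_k\to\V_k/S_k$ is a covering map.
A local continuous lift of $z\mapsto\Phi(T_z)$ that agrees with $f$ at one point agrees with it nearby, because the balls are open.
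Hence $f$ is continuous, and it satisfies the hypothesis of Lemma~\ref{lem:top}.

\emph{Step 2: reflections that barely move the tensor.}
The numbers $q_i=\es^2/\pi_i^2$ sum to one and are at most $1/36$.
Split the indices into three groups $J_1,J_2,J_3$ by adding each index in turn to the lightest group.
The masses $q(J_s)=\sum_{i\in J_s}q_i$ differ by at most $1/36$, so each exceeds $1/4$.
Define
\[
y_s=\sum_{i\in J_s}\sqrt{q_i/q(J_s)}\;e_i,\qquad Y=\operatorname{span}(y_1,y_2,y_3,e_{k+1},\dots,e_d).
\]
The spanning vectors are orthonormal, so $\dim Y=d-k+3$, and every unit $z\in Y$ satisfies $|z_i|<2\sqrt{q_i}=2\es/\pi_i$ for $i\le k$.
The $i$-th column of $\rho_k(z)$ is at distance $2|z_i|$ from $e_i$.
With $T_0=\sum_i\pi_ie_i^{\otimes3}$, Lemma~\ref{lem:frames}(a) gives
\[
\|T_z-T_0\|<12\es\le2\e\qquad\text{for all }z\in\mathbb P(Y).
\]

\emph{Step 3: contraction.}
Every point of the segment from $T_z$ to $T_0$ is at distance less than $\e$ from one of its ends, and so lies in $\N_\e$.
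Hence
\[
(z,\tau)\mapsto\Phi\big((1-\tau)T_z+\tau T_0\big),\qquad z\in\mathbb P(Y),\ \tau\in[0,1],
\]
is a homotopy in $\V_k/S_k$ that ends at a constant.
Lift it to a homotopy in $\V_k$ that starts at $f$.
At $\tau=1$, the lift maps the connected space $\mathbb P(Y)$ into a finite fiber, so it is constant.
This contradicts Lemma~\ref{lem:top}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Steps 1--3 use accuracy only on the noiseless inputs $T_z$.
For order $p$, the telescoping sum in Lemma~\ref{lem:frames}(a) has $p$ terms, each with at least two factors taken from frames.
The bound in Step 2 thus becomes $4p\,\es\le2\e$.
To allow signs, replace $S_k$ by the group of signed permutations.
It also acts freely on $\V_k$, and the $2k$ balls around the columns and their negatives are still disjoint.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
Call the estimator $\Phi$, and suppose that the claim fails for some $\delta$. We may assume $\delta\le\es$.
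Cover the bounded set $\N_{6\es}$ by finitely many open balls of radius $\delta/2$ with centers $T_\alpha\in\N_{6\es}$.
Let $(\varphi_\alpha)$ be a subordinate partition of unity.

Let $T\in B_{6\es}(U)$, and call $\alpha$ active if $\varphi_\alpha(T)>0$.
Each active $T_\alpha$ lies in $B_\e(U)$, so $\Phi(T_\alpha)$ has an ordering $X_\alpha$ whose columns are within $1/5$ of those of $U$.
Two active centers are less than $\delta$ apart, so some matching of their outputs has operator distance less than $1$.
Columns with different labels are at least $\sqrt2-2/5>1$ apart, so this is the matching given by the labels.
Thus $\|X_\alpha-X_\beta\|<1$, and the relative ordering of the active $X_\alpha$ does not depend on $U$.

It follows that $\sum_\alpha\varphi_\alpha(T)X_\alpha$ defines a continuous estimator on $\N_{6\es}$ with errors at most $1/5$.
Its value is at operator distance less than $1$ from a frame, and so has rank $k$.
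This contradicts Theorem~\ref{thm:above}.
\end{proof}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Let $\varphi\ge0$ be a smooth function on symmetric tensors that is positive where $\|\cdot\|\le\e$ and zero where $\|\cdot\|\ge2\e$.
For $T\in\N_\e$, let $W$ be a random frame whose density, with respect to the invariant measure, is proportional to $\varphi(T-T_W)$.

Suppose that $T\in B_\e(U)$.
Then $\|T_W-T_U\|\le3\e$ almost surely.
By Lemma~\ref{lem:frames}(b), $W$ has a unique reordering $W^U$ with
\[
\|w^U_i-u_i\|\le\eta_i,\qquad\text{where }\eta_i=6\e/\pi_i\le0.3.
\]
Set $V=\E W^U$.
The reordering does not depend on $T$, so $V$ is smooth on $B_\e(U)$.
If $T$ also lies in $B_\e(U')$, then Lemma~\ref{lem:frames}(b) gives a permutation $\sigma$ with $\|u'_{\sigma(i)}-u_i\|\le0.2$.
A vector within $0.3$ of $u_i$ cannot be within $0.3$ of any column of $U'$ other than $u'_{\sigma(i)}$.
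So $W^U$ and $W^{U'}$ differ by a permutation that does not depend on $W$.
Hence $V$ is a well-defined smooth estimator on $\N_\e$, and $\|v_i-u_i\|\le\eta_i$. This proves (a).

For (b), write $V=XH$ with $X$ a polar factor.
An average of frames has norm at most one, so $0\preceq H\preceq I$ and $(I-H)^2\preceq I-H^2$.
Therefore
\[
\|x_i-v_i\|^2=e_i^\top(I-H)^2e_i\le1-\|v_i\|^2=\E\|w_i^U-v_i\|^2\le\E\|w_i^U-u_i\|^2\le\eta_i^2,
\]
and $\|x_i-u_i\|\le2\eta_i$.
Finally, if $\e\le\es/20$, then
\[
\|V-U\|_F\le\Big(\sum_i\eta_i^2\Big)^{1/2}=6\e/\es<1.
\]
In that case $V$ has rank $k$, so $X$ is unique, is smooth in $V$, and respects permutations of the columns.
\end{proof}

\subsection{Plug-in projections}

\begin{proof}[Proof of Proposition~\ref{prop:break}]
Since the $w_l$ form an orthonormal basis, $F(X)=\|\Th\|_F^2-\sum_i\|\Th(x_i,x_i,I)\|^2$.
Let $\tau=\e/3$ and $m=k-1$.
For a unit vector $x$,
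\[
\Th(x,x,I)=x\circ x+\tau\big(e_1+2\langle e_1,x\rangle x\big),
\]
where $\circ$ is the entrywise product.
Expanding the square and using $\sum_iX_{1i}^2=1$, we find that minimizing $F$ amounts to maximizing
\[
G(X)=\sum_{i,j}X_{ji}^4+4\tau\sum_iX_{1i}\,s_i,\qquad s_i=\sum_jX_{ji}^3.
\]

Let $b=m^{-1/2}\sum_{i>1}e_i$, and consider the reflection $X=I-(e_1-b)(e_1-b)^\top$.
It has $X_{11}=0$, and for $i>1$ it has $X_{ii}=1-1/m$, $X_{1i}=m^{-1/2}$ and $s_i\ge1-3/m$.
Thus
\[
\max G\ge k-5+4\tau\big(\sqrt m-3/\sqrt m\big).
\]
On the other hand, let $X$ be any orthogonal matrix and let $\beta=\max_i|X_{1i}|$.
Since $|s_i|\le1$,
\[
G(X)\le k+4\tau\big(\beta+\sqrt{m(1-\beta^2)}\big)\le k+4\tau\big(1+\sqrt m-\tfrac12\sqrt m\,\beta^2\big).
\]
At a maximizer, the two bounds give $2\tau\sqrt m\,\beta^2\le5+16\tau\le31/3$, and so $\beta^2\le16/(\e\sqrt m)$.
\end{proof}

\end{document}
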